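\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\f}[1]{\mathfrak{#1}}
\newcommand{\Or}{\mathcal{O}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Generic Controllability of Invariant Control Systems on Connected Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
We determine the connected Lie groups $G$ on which a generic right invariant system with drift and $m\geq1$ unrestricted controls is controllable. For semisimple $G$ and the systems $\dot g=Ag+uBg$, this happens if and only if the Lie algebra has a single conjugacy class of Cartan subalgebras. On every other semisimple group there is a nonempty open set of uncontrollable pairs $(A,B)$. For general $G$ there are exactly two further obstructions: the number of generators of the Lie algebra, and the first cohomology of the irreducible representations that preserve a convex cone. Whenever controllability is generic, there is an open and dense set of input vectors for which the Lie algebra rank condition decides controllability, whatever the drift.

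\textbf{MSC 2020.} 93B05, 22E15, 22E46.

\section{Introduction and main results}

Let $G$ be a connected real Lie group with Lie algebra $\f g$, and let $m\geq 1$. In this paper we study the right invariant control systems
\begin{equation}\label{sys}
\dot g=(A+u_1B_1+\cdots+u_mB_m)g
\end{equation}
with drift $A\in\f g$, input vectors $\B=(B_1,\ldots,B_m)\in\f g^m$ and unrestricted piecewise constant controls $u_i\in\R$. The points reachable from the identity form the semigroup $S$ generated by the elements $e^{t(A+\sum u_iB_i)}$, $t\geq0$. The system is controllable if $S=G$. The controllable systems form an open subset of $\f g^{m+1}$, and we say that \emph{controllability is generic} if this subset is dense.

A necessary condition for controllability is the \emph{rank condition}, that $A,B_1,\ldots,B_m$ generate $\f g$. It holds generically as soon as it holds for one system. Controllability behaves differently. On $\mathrm{Sl}(n,\R)$, a diagonal $B$ and a drift with positive off-diagonal entries leave the positive orthant invariant, and the conjugates of these pairs contain an open set. In contrast, Rodrigues, San Martin and Santana \cite{RSS} proved that controllability with one input is generic on $\mathrm{Sl}(n,\Hh)$. One step of their proof is that all Cartan subalgebras of $\f{sl}(n,\Hh)$ are conjugate. Our first result is that this property decides the question.

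\begin{teo}\label{main1}
Let $G$ be a connected semisimple Lie group and $m=1$. The following are equivalent.
\begin{enumerate}
\item Controllability is generic on $G$.
\item All Cartan subalgebras of $\f g$ are conjugate.
\item Each simple ideal of $\f g$ is compact, or complex, or isomorphic to $\f{sl}(n,\Hh)$, $\f{so}(2k+1,1)$ or $\f e_{6(-26)}$.
\end{enumerate}
\end{teo}

This is a special case of a criterion for all connected Lie groups and any number of inputs. By a \emph{cone} we mean a nonzero closed convex cone containing no line. A \emph{causal module} is a finite dimensional irreducible real representation $(\rho,V)$ of $G$ that preserves a cone. The trivial module $\R$ is causal. We write $Z^1(G,V)$ for the space of cocycles, that is, smooth maps $c:G\to V$ with $c(gh)=c(g)+\rho(g)c(h)$. The radical of $\f g$ is denoted by $\f r$.

\begin{teo}\label{main2}
Let $G$ be a connected Lie group and $m\geq1$. Controllability of \eqref{sys} is generic if and only if the following conditions hold.
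\begin{enumerate}
\item[G1.] The Lie algebra $\f g$ can be generated by $m+1$ elements.
\item[G2.] $\dim Z^1(G,V)\leq m\dim V$ for every causal module $V$.
\item[G3.] If $m=1$, all Cartan subalgebras of $\f g/\f r$ are conjugate.
\end{enumerate}
In that case there is an open and dense set of $\B\in\f g^m$ such that, for every drift $A$, the system is controllable if and only if it satisfies the rank condition.
\end{teo}

For $m=1$, condition G2 says that $\dim\Hom(G,\R)\leq1$ and that $H^1(G,V)=0$ for every nontrivial causal module. For any $m$, it has to be checked only for the trivial module and the composition factors of the adjoint representation (Lemma \ref{onto}).

The study of \eqref{sys} on noncompact semisimple groups was begun by Jurdjevic and Kupka \cite{JK} and led to the sufficient conditions of El Assoudi, Gauthier and Kupka \cite{EGK}. These conditions include a sign condition on $A$ when an extreme root is real, and are otherwise of generic nature. So the implication $2\Rightarrow1$ of Theorem \ref{main1} can also be drawn from \cite{EGK}; for complex groups see also dos Santos and San Martin \cite{SSM}. The new part of that theorem is the converse. Compact groups were treated by Jurdjevic and Sussmann \cite{JS}, and their semidirect products with vector groups by Bonnard, Jurdjevic, Kupka and Sallet \cite{BJKS}. Generic controllability on solvable groups was studied by Sachkov (see \cite{Sa}) and Mittenhuber \cite{Mi}. Lawson \cite{La} described the maximal semigroups with interior in groups with cocompact radical, and we use the nilpotent case of his theorem. We know of no earlier criterion for general Lie groups.

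Our proof of sufficiency starts from the limit argument of \cite{JK}. For necessity we need invariant sets that survive all small perturbations of the drift, and we give two constructions. When G3 fails, the set is a thin tube in a flag manifold around an orbit of $B$. When G2 fails, it is a convex set in an affine space. The hard case is $m=1$, where $B$ may have no fixed point in the affine space. We then obtain the convex set from a Lipschitz solution of a cohomological equation on the cone of highest weight vectors.

The paper is organized as follows. Section 2 collects background material. Section 3 gives the sufficient conditions. Sections 4 and 5 contain the two constructions. In Section 6 we deduce the theorems above and give examples.

\section{Background}

We begin with standard facts on invariant systems (see \cite{JS,JK,HHL,Sa}). The rank condition is equivalent to $\inte S\neq\emptyset$, and controllability is stable under small perturbations of $(A,\B)$. The Lie wedge
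\[
\f c(S)=\{X\in\f g: e^{tX}\in\cl S\text{ for all }t\geq0\}
\]
is closed, convex, stable under positive scalars, and contains $A$. Its edge $\f e=\f c(S)\cap-\f c(S)$ is a subalgebra, and $e^{\ad Y}\f c(S)=\f c(S)$ for $Y\in\f e$. The edge contains the subalgebra $\f b$ generated by $B_1,\ldots,B_m$. A surjective homomorphism takes \eqref{sys} to a system whose semigroup is the image of $S$.

\begin{lema}\label{basic}
Let $S\subset G$ be a semigroup with $\inte S\ne\emptyset$. If $S$ is dense, then $S=G$. If $N$ is a closed normal subgroup with $SN=G$, then $\inte S$ meets every coset of $N$. If moreover $N$ is compact, then $S=G$.
\end{lema}

\begin{proof}
A dense $S$ meets $g(\inte S)^{-1}$ for every $g$, which gives $g\in S$. The second claim follows from $sS\subset\inte S$ for $s\in\inte S$. Finally, a nonempty open subsemigroup of a compact group contains $1$. So $1\in\inte S$ if $N$ is compact, and then $S=G$ by connectedness.
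\end{proof}

The following is the nilpotent case of the main theorem of \cite{La}.

\begin{teo}[Lawson]\label{lawson}
A proper subsemigroup with nonempty interior of a connected nilpotent Lie group $N$ is contained in $\{f\geq0\}$ for some nonzero continuous homomorphism $f:N\to\R$.
\end{teo}

Call $\B$ \emph{obstructed} if the set of drifts $A$ for which \eqref{sys} is not controllable has nonempty interior. This property is invariant under conjugation, and it holds for $\B$ if it holds for the image of $\B$ in a quotient group.

\begin{lema}\label{baire}
If all $\B$ in a nonempty open subset of $\f g^m$ are obstructed, then controllability is not generic.
\end{lema}

\begin{proof}
Suppose that it is generic, and let $(O_k)$ be a countable base of nonempty open sets of $\f g$. For each $k$, the set of $\B$ such that $(A,\B)$ is controllable for some $A\in O_k$ is open and dense. The intersection of these sets is dense by Baire's theorem, and contains no obstructed $\B$.
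\end{proof}

Next let $\f s$ be a real semisimple Lie algebra. It is generated by two elements \cite{Ku}. Fix a Cartan decomposition, a maximal abelian subspace $\f a$ of its noncompact part and a Weyl chamber in $\f a$. In a connected linear group with Lie algebra $\f s$, let $K$ be the corresponding maximal compact subgroup and $M$ the centralizer of $\f a$ in $K$. If $\f t$ is maximal abelian in the Lie algebra $\f m$ of $M$, then $\f t\oplus\f a$ is a maximally noncompact Cartan subalgebra. Complex conjugation permutes the roots of $\f t\oplus\f a$ with a given nonzero restriction to $\f a$, and fixes at most one of them. Hence a restricted root comes from a real root if and only if its multiplicity is odd.

\begin{prop}\label{list}
For simple $\f s$ the following are equivalent: (a) all Cartan subalgebras are conjugate; (b) $\f t\oplus\f a$ has no real root; (c) $\f s$ is compact or its highest restricted root has even multiplicity; (d) $\f s$ is in the list of Theorem \ref{main1}.
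\end{prop}

\begin{proof}
A Cartan subalgebra is maximally compact if and only if it has no real root, and all such subalgebras are conjugate \cite[Propositions 6.61 and 6.70]{Kn}. This gives (a)$\Leftrightarrow$(b), and (b)$\Rightarrow$(c) is clear. By the tables in \cite[Chapter X]{He}, the highest restricted root has multiplicity $1$ with these exceptions: it is $2$ for complex algebras, $4$ for $\f{sl}(n,\Hh)$, $p-1$ for $\f{so}(p,1)$, $3$ for $\f{sp}(p,q)$, $8$ for $\f e_{6(-26)}$ and $7$ for $\f f_{4(-20)}$. When this number is even, all restricted roots have the same multiplicity. So (c)$\Rightarrow$(d)$\Rightarrow$(b).
\end{proof}

In a reductive Lie algebra, the conjugates of an open set of regular elements of a Cartan subalgebra $\f h$ form an open set. If all Cartan subalgebras are conjugate, the conjugates of a dense subset of $\f h$ form a dense set.

We turn to causal modules. An invariant cone in an irreducible module spans it, so the dual of a causal module is causal. The next lemma is a variant of results of Vinberg \cite{Vi}.

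\begin{lema}\label{cone}
Let $G$ act linearly on a finite dimensional real space, preserving a cone $D$. Let $V$ be a submodule of least dimension with $V\cap D\neq\{0\}$. Then $V$ is irreducible and its only endomorphisms are the real scalars. The image $\f l$ of $\f g$ in $\f{gl}(V)$ is $\f s$ or $\f s\oplus\R\,\mathrm{id}$, where $\f s$ is semisimple (possibly zero) without compact ideals. The highest restricted weight space of $V$ is a line, spanned by an $M$-fixed vector of $D$.
\end{lema}

\begin{proof}
Let $\f i$ be an abelian ideal of $\f l$. Repeated use of the Perron--Frobenius theorem gives a common eigenvector of $\exp\f i$ in $V\cap D$. The corresponding weight space of $\f i$ is a submodule, as in the proof of Lie's theorem. By minimality, $\f i$ consists of scalars. Hence the solvable ideal $[\f l,\mathrm{rad}\,\f l]$, which consists of traceless maps, is zero. So $\mathrm{rad}\,\f l$ is central and consists of scalars.

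Take $H$ in the Weyl chamber separating the restricted weights of $V$, and let $\lambda$ be the weight that is largest at $H$. The projection $\lim_{t\to+\infty} e^{-t\lambda(H)}e^{tH}$ onto $V_\lambda$ preserves $V\cap D$, which spans $V$. So $V_\lambda\cap D\ne\{0\}$, and averaging over $M$ gives a nonzero $M$-fixed $v\in V_\lambda\cap D$. This vector is killed by $\f m$ and the positive root spaces, and it generates $V$ by minimality. Hence $V_\lambda=\R v$. It follows that $v$ lies in an irreducible summand of $V$, which must be $V$, and that endomorphisms are scalars. A compact ideal of $\f s$ lies in $\f m$, so it kills $v$ and hence all of $V$.
\end{proof}

In particular, these conclusions hold for every causal module. We also use the vanishing theorem \cite[Theorem 10]{HS}: if $\f l$ is a reductive Lie algebra and $V$ is a nontrivial irreducible module, then
\begin{equation}\label{vanish}
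H^1(\f l,V)=H^2(\f l,V)=0.
\end{equation}

A cocycle $c$ defines the affine action $g\cdot v=\rho(g)v+c(g)$ and is determined by its differential $c':\f g\to V$. We write $\rho$ also for the representation of $\f g$. If $V$ is nontrivial and irreducible, the coboundaries $g\mapsto\rho(g)v-v$ form a space of dimension $\dim V$, so $\dim Z^1(G,V)=\dim V+\dim H^1(G,V)$.

\begin{lema}\label{onto}
Let $V$ be a nontrivial causal module, $\f l=\rho(\f g)$, and let $c_1,\ldots,c_d$ be cocycles whose classes in $H^1(G,V)$ are linearly independent. Then $(c_1',\ldots,c_d',\rho):\f g\to V^d\rtimes\f l$ is onto. In particular, if $H^1(G,V)\neq0$ then $V$ is a composition factor of the adjoint representation.
\end{lema}

\begin{proof}
The restriction of $(c_1',\ldots,c_d')$ to $\ker\rho\subset\f g$ is a module map into $V^d$. Suppose it is not onto. As endomorphisms of $V$ are scalars, some nontrivial linear combination $c$ of the $c_j$ has $c'=0$ on $\ker\rho$. Then $c'$ is a cocycle of $\f l$, and $c$ is a coboundary by \eqref{vanish}. This is a contradiction.
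\end{proof}

\section{Sufficient conditions for controllability}

In this section we prove the positive part of Theorem \ref{main2}.

\begin{teo}\label{suff}
Assume G2 and G3. There is an open and dense set of $\B\in\f g^m$ such that \eqref{sys} is controllable for every $A$ for which the rank condition holds.
\end{teo}

We first choose the set of input vectors. For a module $V$, define
\[
\ev_{\B}:Z^1(G,V)\to V^m,\qquad c\mapsto(c'(B_1),\ldots,c'(B_m)).
\]

\begin{lema}\label{good}
Under G2 and G3, the following hold for all $\B$ in an open and dense set.
\begin{enumerate}
\item[B1.] $\ev_\B$ is injective on $\Hom(G,\R)$.
\item[B2.] If $m\geq2$, then $\f b+\f r=\f g$. If $m=1$, then on each noncompact simple ideal of $\f g/\f r$ the map $\ad B_1$ is semisimple, has an eigenvalue with nonzero real part, and has no nonzero real eigenvalue.
\item[B3.] If $V$ is a nontrivial causal module with $H^1(G,V)\neq0$, then $m\geq2$, $\rho(\f b)=\rho(\f g)$, and $\ev_\B$ is injective on $Z^1(G,V)$.
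\end{enumerate}
\end{lema}

\begin{proof}
B1 is a Zariski open condition, and it can be met because $\dim\Hom(G,\R)\leq m$. For $m\geq2$ the same is true of B2, by \cite{Ku}. For $m=1$, no root of $\f t\oplus\f a$ is real, so B2 holds on this Cartan subalgebra outside finitely many hyperplanes. By G3 it holds on an open and dense set.

B3 concerns finitely many modules, by Lemma \ref{onto}. Fix one, and let $c_1,\ldots,c_d$ represent a basis of $H^1(G,V)$. By G2, $\dim V+d\leq m\dim V$, so $m\geq2$. By Lemma \ref{cone}, $\rho(\f g)$ has two generators, so we can choose the $\rho(B_i)$ to generate it. Then $\ev_\B$ is injective on coboundaries. By Lemma \ref{onto} we can prescribe the vectors $\ev_\B(c_j)\in V^m$ without changing the $\rho(B_i)$, and so make $\ev_\B$ injective. Thus B3 is a nonempty Zariski open condition.
\end{proof}

The first step in the next proof is the limit argument of \cite{JK}, in dual form.

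\begin{lema}\label{rot}
Assume the rank condition. Let $B\in\f e$ be such that $\ad B$ is semisimple and has no nonzero real eigenvalue. Let $\f g=\bigoplus_{a\in\R}\f g^a$ be the grading by the real parts of its eigenvalues. Then $\f e$ contains the ideal generated by the spaces $\f g^a$, $a\neq0$.
\end{lema}

\begin{proof}
Let $X=\sum X^a\in\f c(S)$, and let $\omega$ be a linear form that is nonnegative on $\f c(S)$. For all $t\in\R$,
\[
0\leq\omega(e^{t\ad B}X)=\sum_ae^{at}p_a(t),\qquad p_a(t)=e^{-at}\omega(e^{t\ad B}X^a).
\]
Each $p_a$ is a real trigonometric polynomial, of mean zero if $a\neq0$. A nonzero trigonometric polynomial of mean zero has negative lower limit at both $+\infty$ and $-\infty$. Looking at the largest and the smallest $a$ with $p_a\neq0$, we get $p_a=0$ for $a\neq0$. So $\omega(X^a)=0$ for all such $\omega$, that is, $X^a\in\f e$ for $a\neq0$. Consequently $X^0\in\f c(S)$.

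Let $\f i\subset\f e$ be the subalgebra generated by the spaces $\f e\cap\f g^a$, $a\neq0$. If $Y$ is in one of these spaces, then $e^{\ad Y}X^0\in\f c(S)$ has component $[Y,X^0]$ in $\f g^a$. So $[Y,X^0]\in\f e\cap\f g^a$. Hence $X^0$, and with it $X$, normalizes $\f i$. Since $\f c(S)$ generates $\f g$, $\f i$ is an ideal. The subalgebra $\f g^0+\f i$ contains $\f c(S)$ and therefore equals $\f g$. As $\f i$ is graded, it contains every $\f g^a$ with $a\ne0$.
\end{proof}

Now fix $\B$ as in Lemma \ref{good} and a drift for which the rank condition holds. Let $N$ be the closure of the analytic subgroup with Lie algebra $[\f g,\f r]$. It is connected, nilpotent and normal, and $G_1=G/N$ has a reductive Lie algebra $\f g_1$.

\begin{lema}\label{reductive}
$SN=G$.
\end{lema}

\begin{proof}
Let $S_1$ be the image of $S$ in $G_1$. The edge of $\f c(S_1)$ contains all noncompact simple ideals of $\f g_1$. For $m=1$ this follows from B2 and Lemma \ref{rot}. For $m\geq2$, B2 shows that the derived algebra of the image of $\f b$ is $[\f g_1,\f g_1]$.

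Let $N_1\subset\cl S_1$ be the closed normal subgroup generated by these ideals. The Lie algebra of $G_1/N_1$ is a sum of compact and abelian ideals, so $G_1/N_1$ is the product of a compact group and some $\R^k$. By B1, the images of the $B_i$ span $\R^k$, so $S_1$ maps onto $\R^k$. Lemma \ref{basic} gives $S_1N_1=G_1$. Hence $S_1$ is dense, and $S_1=G_1$.
\end{proof}

\begin{lema}\label{quot}
Suppose $S\neq G$. Then there are a causal module $V$ and a continuous, surjective, $G$-equivariant homomorphism $p:N\to V$ such that $S\ker p\neq G$.
\end{lema}

\begin{proof}
By Lemmas \ref{basic} and \ref{reductive}, $\Sigma=N\cap\inte S$ is a nonempty open subsemigroup of $N$. It does not contain $1$. In the $G$-module $\Hom(N,\R)$, let $D$ be the set of $f$ that are nonnegative on $\Sigma$. It is nonzero by Theorem \ref{lawson}. A nonzero $f\in D$ is an open map, hence strictly positive on $\Sigma$. So $D$ is a cone.

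To see that $D$ is invariant, let $g\in G$ and choose $s,s'\in\inte S$ in the cosets $Ng$ and $Ng^{-1}$. For $x\in\Sigma$ and $k\geq1$ we have $sx^ks'\in\Sigma$. So for $f\in D$,
\[
0\leq f(sx^ks')=kf(gxg^{-1})+f(ss').
\]
Letting $k\to\infty$ gives $f(gxg^{-1})\geq0$.

By Lemma \ref{cone}, some irreducible submodule of $\Hom(N,\R)$ contains a nonzero $f\in D$. Let $V$ be its dual and $p:N\to V$ the evaluation map. The image of $p$ is a subspace on which no nonzero linear form vanishes, so $p$ is onto. Since $f>0$ on $\Sigma$, the group $\ker p$ does not meet $\inte S$. By Lemma \ref{basic}, $S\ker p\neq G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Suppose $S\neq G$, take $p$ as in Lemma \ref{quot}, and denote images in $\bar G=G/\ker p$ by a bar. Then $V$ is a normal vector subgroup of $\bar G$, which we identify with its Lie algebra. We have $\bar G/V=G_1$, $\bar SV=\bar G$ and $\bar S\neq\bar G$. We will show that $V\subset\bar{\f b}$. This makes $\bar S$ dense and contradicts Lemma \ref{basic}.

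\emph{Case 1: $V$ is the trivial module.} Then $V$ is a central line, and $[\bar{\f g},\bar{\f r}]=V$ by the definition of $N$. A Levi subalgebra $\f s$ acts trivially on $V$ and on $\bar{\f r}/V$, hence on $\bar{\f r}$. So $\bar{\f g}=\f s\oplus\bar{\f r}$ is a sum of ideals and $[\bar{\f r},\bar{\f r}]=V$. For $X\in\bar{\f r}$, the map $g\mapsto\Ad(g)X-X$ is a homomorphism from $G$ to $V\cong\R$. By B1, if $X$ commutes with all $\bar B_i$, then $X$ is central.

Let $X_i$ be the component of $\bar B_i$ in $\bar{\f r}$. If the $X_i$ commuted with each other, they would be central. Then every $X\in\bar{\f r}$ would commute with all $\bar B_i$, and $\bar{\f r}$ would be abelian, which is false. So $m\geq2$ and some $[X_i,X_j]$ spans $V$. By B2, the second derived algebra of $\bar{\f b}$ is $\f s$. Hence all $X_i$ lie in $\bar{\f b}$, and $V\subset\bar{\f b}$.

\emph{Case 2: $V$ is nontrivial.} By \eqref{vanish} for $\f g_1$, there are subalgebras of $\bar{\f g}$ complementary to $V$, and $\Ad(V)$ permutes them transitively. It does so freely, since $V$ has no nonzero invariant vector. If $Q$ is the normalizer of one of them, then $\bar G=V\rtimes Q$. The formula $c(vq)=v$ defines a cocycle, which we pull back to $G$. It is not a coboundary, because coboundaries vanish on $N$. So B3 applies to $V$.

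In particular $m\geq2$ and $V$ is a nontrivial irreducible $\bar{\f b}$-module. Suppose $V\not\subset\bar{\f b}$. Then $\bar{\f b}\cap V=0$, so $\bar{\f b}$ is isomorphic to its image in $\f g_1$. That image contains $[\f g_1,\f g_1]$ and is therefore reductive. By \eqref{vanish}, $c'$ agrees on $\bar{\f b}$ with a coboundary. Subtracting this coboundary from $c$ gives a nonzero element of $\ker\ev_\B$, contrary to B3.
\end{proof}

\section{Real roots and invariant sets in flag manifolds}

In this section $m=1$. We show that a real root which dominates the spectrum of $\ad B$ always produces an open set of uncontrollable drifts.

\begin{teo}\label{tube}
Let $G$ be connected and semisimple, $\f h$ a Cartan subalgebra and $\mu$ a real root of $\f h$. Let $B\in\f h$ satisfy $\re\alpha(B)<\mu(B)$ for every root $\alpha$ such that $\re\alpha\neq\mu$ as linear forms on $\f h$. Let $(E,H,F)$ be an $\f{sl}_2$-triple in $\f g$ in which $E$ and $F$ are root vectors for $\mu$ and $-\mu$. Then $\dot g=(A+uB)g$ is uncontrollable for all $A$ in a neighborhood of $E+F$.
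\end{teo}

The Killing form is positive on the pair $(E,F)$, which is the sign excluded in \cite{JK,EGK}. So for these $B$, no generic hypothesis on the drift can replace the sign condition.

For the proof we may assume that $G$ is the adjoint group. The hypothesis for $\alpha=-\mu$ gives $\mu(B)>0$, and we rescale $B$ so that $\mu(B)=2=\mu(H)$. Give $\f g$ the inner product defined by a Cartan involution preserving $\f h$. Then $\ad\f h$ consists of normal operators, and
\begin{equation}\label{growth}
\|e^{s\ad B}\|=e^{2|s|}.
\end{equation}
Let $\f g_k$ be the eigenspace of $\ad H$ for the integer $k$, and put $\f n=\f g_1\oplus\f g_2$.

\begin{lema}\label{dissip}
We have $\f g_k=0$ for $|k|>2$. The operators $T_1=\ad B$ and $T_2=\ad(2H-B)$ preserve the orthogonal complement $E^\perp$ of $E$ in $\f n$, and $\langle T_iw,w\rangle>0$ for all nonzero $w\in\f n$.
\end{lema}

\begin{proof}
Let $\alpha$ be a root with $\alpha(H)=k\geq1$. Reflecting $-\alpha$ in $\mu$ gives the root $\beta=k\mu-\alpha$, with $\beta(H)=k$. The numbers $\re\alpha(B)$ and $\re\beta(B)$ are at most $2$ and add up to $2k$. So $k\leq2$, and if $k=2$ both equal $2$. If $k=1$, both are less than $2$ by hypothesis, hence both are positive. In each case $0<\re\alpha(B)<2k$. So the eigenvalues of the normal operators $T_1,T_2$ on $\f n$ have positive real parts. Both operators have $E$ as an eigenvector, so they preserve $E^\perp$.
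\end{proof}

Let $P$ be the parabolic subgroup normalizing $\f p=\f g_{-2}\oplus\f g_{-1}\oplus\f g_0$. We identify $\f n$ with the open Bruhat cell of $G/P$ through $Y\mapsto e^YP$. In this chart $e^{sB}$ acts by $e^{s\ad B}$. Since $E$ is central in $\f n$, $e^E$ acts by translation by $E$. The map
\[
\Phi(s,w)=e^{s\ad B}(E+w)=e^{2s}E+e^{s\ad B}w
\]
is a diffeomorphism from $\R\times E^\perp$ onto an open half-space of $\f n$. We use $(s,w)$ as coordinates there.

For $X\in\f g$, let $(\sigma_X(w),\zeta_X(w))\in\R\times E^\perp$ be the value at $(0,w)$ of the vector field induced by $X$. It is linear in $X$ and smooth in $w$. As $e^{sB}$ acts by translation in the first coordinate, the field induced by $A+uB$ is
\begin{equation}\label{field}
\dot s=\sigma_{A_s}(w)+u,\qquad \dot w=\zeta_{A_s}(w),\qquad\text{where }A_s=e^{-s\ad B}A.
\end{equation}

\begin{lema}\label{linear}
We have $\sigma_E(0)=1/2$, $\sigma_F(0)=-1/2$, and
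\[
2\zeta_E(w)=-T_1w+O(|w|^2),\qquad 2\zeta_F(w)=-T_2w+O(|w|^2).
\]
\end{lema}

\begin{proof}
The map $e^{\ad E}$ sends $B$, $H$, $F$ to $B-2E$, $H-2E$, $F+H-E$. Hence
\[
2E-B=e^{\ad E}(-B),\qquad 2F+B=e^{\ad E}(B-2H+2F).
\]
The field of an element $Z\in\f p$ vanishes at the origin, and its linear part is the map induced by $\ad Z$ on $\f g/\f p\cong\f n$. Since $[F,\f n]\subset\f p$, the linear parts for $Z=-B$ and $Z=B-2H+2F$ are $-T_1$ and $-T_2$. So at $E+w$ the fields of $2E-B$ and $2F+B$ are $-T_1w+O(|w|^2)$ and $-T_2w+O(|w|^2)$. The differential of $\Phi$ at $(0,w)$ is the identity on $E^\perp$, and $T_iw\in E^\perp$. Thus in coordinates these fields are $(0,-T_iw)+O(|w|^2)$. The field of $B$ is $(1,0)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tube}]
Let $\Lambda$ be the segment joining $E$ and $F$. By Lemmas \ref{dissip} and \ref{linear} and compactness, we can choose $\delta>0$, and then $\epsilon,\gamma>0$, such that
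\begin{itemize}
\item[(a)] $\langle\zeta_X(w),w\rangle<0$ if $|w|=\delta$ and $\mathrm{dist}(X,\Lambda)\leq\epsilon$;
\item[(b)] $\sigma_X(w)\geq\gamma$ if $|w|\leq\delta$ and $|X-E|\leq2\epsilon$;
\item[(c)] $\sigma_X(w)\leq-\gamma$ if $|w|\leq\delta$ and $|X-F|\leq2\epsilon$.
\end{itemize}
Let $|A-E-F|<\epsilon$. By \eqref{growth}, for every $s\in\R$,
\[
\left|\frac{A_s}{e^{-2s}+e^{2s}}-\frac{e^{-2s}E+e^{2s}F}{e^{-2s}+e^{2s}}\right|<\epsilon.
\]
Fix $u\in\R$. By (a), $|w|$ strictly decreases along \eqref{field} wherever $|w|=\delta$. By (b) and (c), $\sigma_{A_s}(w)\to\mp\infty$ as $s\to\pm\infty$, uniformly for $|w|\leq\delta$. So for all large $R$, the field points strictly inward along every face of the compact cylinder $\{|s|\leq R,\ |w|\leq\delta\}$. These cylinders are therefore forward invariant, and so is their union, the tube $\Phi(\R\times\{|w|\leq\delta\})$.

The tube does not depend on $u$, so it is invariant under $S$. It is a nonempty proper subset of $G/P$. Hence $S\neq G$.
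\end{proof}

\section{Causal modules and invariant convex sets}

In this section we prove the obstruction behind G2 in the case of one input.

\begin{teo}\label{affine}
Let $m=1$ and assume G3. If $H^1(G,V)\neq0$ for some nontrivial causal module $V$, then all $B$ in an open and dense subset of $\f g$ are obstructed.
\end{teo}

Let $C\subset V$ be an invariant cone, and put $L=\rho(G)$ and $\f l=\rho(\f g)$. By Lemma \ref{onto}, $G$ maps onto $V\rtimes L$, so we may assume $G=V\rtimes L$. This group acts transitively on $V$, and $(a,X)\in V\rtimes\f l$ has the flow
\begin{equation}\label{flow}
v\mapsto e^{tX}v+\int_0^te^{sX}a\,ds.
\end{equation}

Let $\f h$ be the sum of $\f t\oplus\f a$ and the center of $\f l$, and let $V^0$ be the subspace killed by $\f h$. By G3, every $B$ in an open and dense set is conjugate to some $(b,B_0)$, where $B_0\in\f h$ and no nonzero weight of $\f h$ in $V\otimes\C$ vanishes at $B_0$. Then $V=V^0\oplus B_0V$. After conjugating by a translation, we may assume $b\in V^0$. We must show that $(b,B_0)$ is obstructed.

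If $V^0=0$, then $b=0$. By \eqref{flow}, $C$ is then $S$-invariant for every drift $(a,X)$ with $a\in C$, and we are done.

From now on $V^0\neq0$. Then $\f l$ contains no nonzero scalar, so by Lemma \ref{cone} it is semisimple, nonzero and without compact ideals. The dual cone $C^*$ contains an $M$-fixed highest weight vector $\xi^+$. Let $\Or\subset C^*$ be the set of positive multiples of the elements of $L\xi^+$. We use $K$-invariant Euclidean norms. By the Iwasawa decomposition, the unit vectors of $\Or$ form one $K$-orbit, which is a compact analytic manifold.

Call the Weyl conjugates of the highest restricted weight \emph{extreme}. In an irreducible module with $M$-fixed highest weight vector $\xi^+$, their weight spaces are lines killed by $\f t$. Moreover:
\begin{itemize}
\item[$(*)$] For $H\in\f a$, the maximum of $\nu(H)$ over the restricted weights $\nu$ occurring in a vector $g\xi^+$ is attained at an extreme weight occurring in it.
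\end{itemize}
Indeed, choose a system of positive roots that are all $\leq0$ at $H$, and let $N'$ be its nilpotent group. By the Bruhat decomposition, $g\xi^+$ is the image of an extreme weight vector under an element of $N'$.

The next lemma is the point where G3 is essential; it fails for the adjoint module of $\f{sl}(2,\R)$. Matroids are used in a related way by Howard \cite{Ho} to study torus actions on flag varieties.

\begin{lema}\label{order2}
If $\xi\in\Or$ vanishes on $V^0$, then it vanishes on $XV^0$ for every $X\in\f l$.
\end{lema}

\begin{proof}
Write $\xi^0$ for the component of $\xi$ of weight zero under $\f h$. The claim is that $\xi^0=0$ implies $(X\xi)^0=0$. We may take $\xi=g\xi^+$, with $g$ in the universal cover of $L$. The irreducible module $V^*\otimes\C$ is a tensor product of modules of the simple ideals of $\f l$. The vector $\xi$ is a pure tensor, and $\xi^0$ is the product of the zero components of its factors. By the Leibniz rule we may thus assume that $\f l$ is simple.

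By the Cartan--Helgason theorem \cite[Theorem 8.49]{Kn}, a highest weight vector is $M$-fixed if and only if the highest weight $\lambda$ vanishes on $\f t$ and $\langle\lambda,\alpha\rangle/\langle\alpha,\alpha\rangle$ is an integer for all restricted roots $\alpha$.

If $\f l$ is complex, this gives $V^*\otimes\C=U\otimes\bar U$ for a holomorphic module $U$, with $\xi=\eta\otimes\bar\eta$. The zero weight space is $U^0\otimes\bar U^0$. So $\xi^0=0$ forces $\eta^0=0$, and then $(X\xi)^0=(X\eta)^0\otimes\overline{\eta^0}+\eta^0\otimes\overline{(X\eta)^0}=0$.

By Proposition \ref{list}, the remaining cases are $\f{sl}(n,\Hh)$, $\f{so}(2k+1,1)$ and $\f e_{6(-26)}$. Their restricted root systems have type $A_{n-1}$, with $n=2$ and $n=3$ in the last two cases. Identify $\f a$ with $\{H\in\R^n:\sum H_l=0\}$, so that the roots are the differences of coordinates. For $I\subset\{1,\ldots,n\}$ put $\varepsilon_I(H)=\sum_{l\in I}H_l$.

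For $0<d<n$, let $U_d$ be the irreducible complex module whose highest weight is $2\varepsilon_{\{1,\ldots,d\}}$ on $\f a$ and zero on $\f t$. In the three cases these are $\Lambda^{2d}\C^{2n}$, the module $\C^{2k+2}$, and the two modules of dimension $27$. By the Cartan--Helgason theorem, $\lambda$ is a sum of such highest weights. Hence
\[
V^*\otimes\C\subset U_{d_1}\otimes\cdots\otimes U_{d_p},\qquad \xi=\xi_1\otimes\cdots\otimes\xi_p,
\]
where $\xi_j$ is the image under $g$ of a highest weight vector. In each case the simply connected complex group has a central element acting on every $U_d$ by $e^{2\pi i d/n}$. Central elements fix zero weight vectors, and $V^0\neq0$. So $\sum d_j=nq$ for an integer $q$.

Consider the sets $I$ with $|I|=d_j$ such that the extreme weight $2\varepsilon_I$ occurs in $\xi_j$. They form a nonempty family by $(*)$, and we claim that they are the bases of a matroid on $\{1,\ldots,n\}$. For $n\leq3$ this is automatic, since $d_j\in\{1,n-1\}$. For $\f{sl}(n,\Hh)$, $\xi_j$ is the Pl\"ucker vector of a quaternionic subspace of $\Hh^n$ of dimension $d_j$. The weight $2\varepsilon_I$ occurs exactly when the coordinates indexed by $I$ form a basis of the dual of that subspace, which proves the claim. Let $\rk_j$ be the rank function of this matroid.

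The matroid partition theorem \cite{EF} states that a set carrying $p$ matroids splits into parts, the $j$-th independent in the $j$-th matroid, provided that the size of every subset is at most the sum of its ranks. Suppose that $\sum_j\rk_j(J)\geq q|J|$ for all $J\subset\{1,\ldots,n\}$. Apply the theorem after replacing each element by $q$ parallel copies. We get independent sets $I_1,\ldots,I_p$ covering each element exactly $q$ times. They are bases, because $\sum|I_j|=nq=\sum d_j$. The tensor product of the components of $\xi_j$ of weight $2\varepsilon_{I_j}$ is then a nonzero component of $\xi$ killed by $\f h$. So $\xi^0\neq0$.

Thus, if $\xi^0=0$, there is $J$ with $\sum_j\rk_j(J)\leq q|J|-1$. Let $H\in\f a$ be the indicator vector of $J$ minus $(|J|/n)(1,\ldots,1)$. By $(*)$ for each $\xi_j$, every restricted weight $\nu$ occurring in $\xi$ satisfies
\[
\nu(H)\leq2\sum_j\bigl(\rk_j(J)-d_j|J|/n\bigr)\leq-2.
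\]
Every restricted root is at most $1$ at $H$. Hence the weight zero does not occur in $X\xi$.
\end{proof}

We can now solve the cohomological equation mentioned in the introduction.

\begin{prop}\label{phi}
There are a function $\phi:\Or\to\R$ and a constant $\kappa$ such that, for all $\xi\in\Or$ and $X\in\f l$,
\begin{enumerate}
\item[(i)] $|\phi(\xi)|\leq\kappa|\xi|$;
\item[(ii)] $\phi(\xi\circ e^{tB_0})=\phi(\xi)-t\,\xi(b)$ for $t\in\R$;
\item[(iii)] $|\phi(\xi\circ e^{tX})-\phi(\xi)|\leq\kappa|X|\int_0^t|\xi\circ e^{sX}|\,ds$ for $t\geq0$.
\end{enumerate}
\end{prop}

\begin{proof}
Below, $\kappa$ denotes positive constants independent of $\xi$ and $X$.

\emph{Step 1: a time function.} Let $r(\xi)$ be the norm of the restriction of $\xi$ to $V^0$. It is invariant under $\xi\mapsto\xi\circ e^{tB_0}$. By Lemma \ref{cone}, we can choose vectors $v_1,\ldots,v_l\in C$ spanning the extreme weight lines of $V$. Then $B_0v_j=\nu_jv_j$ with $\nu_j$ real and nonzero. Order them so that
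\[
|\nu_1|\leq|\nu_2|\leq\cdots\leq|\nu_l|.
\]
The functions $f_j(\xi)=\xi(v_j)$ are nonnegative on $\Or$, and by $(*)$ they have no common zero there. By compactness we can rescale the $v_j$ so that $r<\max_jf_j$ on $\Or$.

For $\xi$ with $r(\xi)>0$, put
\[
J_j=\{t\in\R: e^{\nu_jt}f_j(\xi)\leq r(\xi)\}.
\]
This is $\R$ if $f_j(\xi)=0$. Otherwise it is a closed half-line with endpoint $t_j=\nu_j^{-1}\log(r/f_j)$. The inequality $r<\max f_j$, applied at the points $\xi\circ e^{tB_0}$, shows that $\bigcap_jJ_j=\emptyset$.

Let $\pi_I$ be the nearest point projection of $\R$ onto a closed interval $I$. If $I$ meets $J$, then $\pi_I\circ\pi_J=\pi_{I\cap J}$. If not, $\pi_I\circ\pi_J$ is constant, equal to the endpoint of $I$ nearest to $J$. So the map
\[
\pi_{J_1}\circ\pi_{J_2}\circ\cdots\circ\pi_{J_l}
\]
is constant. Call its value $\tau(\xi)$. Replacing $\xi$ by $\xi\circ e^{tB_0}$ translates every $J_j$ by $-t$, so
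\begin{equation}\label{time}
\tau(\xi\circ e^{tB_0})=\tau(\xi)-t.
\end{equation}
The function $\tau$ is locally Lipschitz on $\{r>0\}$. Indeed, evaluate the composition at $0$. Near a point where $f_j=0$, the interval $J_j$ contains any given bounded set, so its projection can be omitted. What remains is an iterated maximum and minimum of smooth functions.

\emph{Step 2: the size of $\tau$.} Let $k$ be the least index with $J_1\cap\cdots\cap J_k=\emptyset$. Then $\tau$ is the endpoint of $J_1\cap\cdots\cap J_{k-1}$ nearest to $J_k$. So $\tau\notin J_k$, and $\tau=t_j$ for some $j<k$ with $f_j>0$ and $\nu_j\nu_k<0$. This means that
\[
f_j=re^{-\nu_j\tau},\qquad f_k>re^{-\nu_k\tau}.
\]
Since $|\nu_k|\geq|\nu_j|$ and the signs are opposite, one of the two exponents is at least $|\nu_j\tau|$. Hence $re^{|\nu_j\tau|}\leq\kappa|\xi|$. It follows that
\begin{equation}\label{size}
|\tau|\leq|\nu_1|^{-1}\log\frac{\kappa|\xi|}{r},
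\end{equation}
and that at each point of $\{r>0\}$ there is an index $j$ with
\begin{equation}\label{index}
\tau=t_j\qquad\text{and}\qquad r^2\leq\kappa f_j|\xi|.
\end{equation}

Define $\phi(\xi)=\xi(b)\tau(\xi)$ where $r>0$, and $\phi=0$ where $r=0$. As $|\xi(b)|\leq|b|\,r$, the bound \eqref{size} shows that $\phi$ is continuous and satisfies (i). Property (ii) follows from \eqref{time}.

\emph{Step 3: derivatives.} Assume $|X|=1$, and let a dot denote the derivative along a curve $s\mapsto\xi\circ e^{sX}$. We need three estimates, valid for some $\theta>0$ at every point $\xi$ with $r>0$:
\begin{equation}\label{three}
|\dot r|\leq\kappa|\xi|,\qquad |\dot f_j|\leq\kappa\sqrt{f_j|\xi|},\qquad |\xi(Xb)|\leq\kappa|\xi|\,(r/|\xi|)^\theta.
\end{equation}
The first is clear. The second is Glaeser's inequality. To prove it, choose $\kappa$ so large that $f_j\leq\kappa|\xi|$ and
\[
0\leq\xi(e^{sX}v_j)\leq f_j+s\dot f_j+\kappa|\xi|s^2\qquad\text{for }|s|\leq1.
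\]
Take $s=\pm\sqrt{f_j/(\kappa|\xi|)}$ if $f_j>0$, and let $s\to0$ if $f_j=0$. For the third, recall the {\L}ojasiewicz inequality \cite[Theorem 6.4]{BM}: if $F_1,F_2$ are analytic on a compact analytic manifold and $F_1$ vanishes wherever $F_2$ does, then $|F_1|\leq\kappa|F_2|^\theta$ for some $\theta>0$. By Lemma \ref{order2}, it applies on the unit vectors of $\Or$ to $F_2=r^2$ and $F_1=\sum_i\xi(X_ib)^2$, where $(X_i)$ is a basis of $\f l$.

Along the curve, the set of $s$ with $r>0$ is covered by the finitely many sets on which \eqref{index} holds for a fixed $j$. Almost every point of such a set is a non-isolated point at which $\tau$ is differentiable, and there $\dot\tau=\dot t_j$. At these points
\[
\dot\phi=\xi(Xb)\,\tau+\frac{\xi(b)}{\nu_j}\left(\frac{\dot r}{r}-\frac{\dot f_j}{f_j}\right).
\]
The first term is at most $\kappa|\xi|$ in absolute value by \eqref{size} and \eqref{three}, because $x^\theta\log x$ is bounded on $(0,1]$. The second is at most $\kappa\bigl(|\xi|+r\sqrt{|\xi|/f_j}\bigr)$, hence at most $\kappa|\xi|$ by \eqref{index}.

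Finally, $r^2$ is analytic along the curve. So either it vanishes identically, and then $\phi$ does too, or its zeros are isolated. Since $\phi$ is continuous, integration between the zeros gives (iii).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{affine}]
Consider the closed convex set
\[
\Omega=\{v\in V:\xi(v)\geq\phi(\xi)\text{ for all }\xi\in\Or\}.
\]
Clearly $\Omega\neq V$. Choose $a_0\in\inte C$ with $\xi(a_0)\geq|\xi|$ on $C^*$. By (i), $\kappa a_0\in\Omega$. By (ii), $\Omega$ is invariant under the flow $v\mapsto e^{tB_0}v+tb$ of $B$, for all $t\in\R$.

Every drift $A=(a,X)$ close enough to $(a_0,0)$ satisfies $\xi(a)\geq\kappa|X||\xi|$ on $\Or$. For $v\in\Omega$, $\xi\in\Or$ and $t\geq0$, formula \eqref{flow} and (iii) give
\[
\xi(e^{tA}\cdot v)\geq\phi(\xi\circ e^{tX})+\kappa|X|\int_0^t|\xi\circ e^{sX}|\,ds\geq\phi(\xi).
\]
So $e^{tA}\Omega\subset\Omega$ for $t\geq0$. By the Trotter product formula, $\Omega$ is invariant under $S$. As $G$ is transitive on $V$, we get $S\neq G$. Hence $B$ is obstructed.
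\end{proof}

\section{Genericity}

We now combine the three previous sections.

\begin{proof}[Proof of Theorem \ref{main2}]
Assume G1, G2 and G3. By G1, the rank condition holds on a nonempty Zariski open subset of $\f g^{m+1}$. Together with Theorem \ref{suff}, this shows that controllability is generic. Theorem \ref{suff} also gives the last assertion.

Conversely, assume that controllability is generic. Then G1 holds, because the rank condition is necessary. We obtain G3 and G2 from Lemma \ref{baire}.

Suppose that G3 fails. Then $m=1$, and by Proposition \ref{list} the group $G$ maps onto an adjoint simple group whose highest restricted root has odd multiplicity. This restricted root comes from a real root $\mu$ of $\f t\oplus\f a$. Every element of $\f t\oplus\f a$ whose $\f a$-component lies in the open Weyl chamber satisfies the hypothesis of Theorem \ref{tube}. The conjugates of these elements contain a nonempty open set. Its preimage in $\f g$ consists of obstructed vectors, a contradiction.

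If G2 fails for the trivial module, then $G$ maps onto $\R^{m+1}$. There the semigroup of any system lies in a half-space, so no system is controllable.

Suppose that G2 fails for a nontrivial causal module $V$ with cone $C$. If $m=1$, Theorem \ref{affine} gives a contradiction, since we already know G3. Let $m\geq2$, and take $\B$ in the open and dense set where $\rho(\f b)=\rho(\f g)$. By dimension, $\ker\ev_\B$ contains a nonzero cocycle $c$. It is not a coboundary, since $\ev_\B$ is injective on coboundaries. By Lemma \ref{onto}, $c'$ is onto and the affine action defined by $c$ is transitive. We have $c'(A+\sum u_iB_i)=c'(A)$. So by \eqref{flow}, $C$ is $S$-invariant whenever $c'(A)\in C$. Thus $\B$ is obstructed, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
For semisimple $G$, condition G1 holds by \cite{Ku}. Condition G2 holds by \eqref{vanish} and because $\Hom(G,\R)=0$. So $1\Leftrightarrow2$ by Theorem \ref{main2}. Proposition \ref{list}, applied to each simple ideal, gives $2\Leftrightarrow3$.
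\end{proof}

We end with three examples, all with one input.

\begin{enumerate}
\item On $\mathrm{SO}_0(p,q)$, with $p\geq q\geq1$ and $p+q\geq3$, controllability is generic exactly when $q=1$ and $p$ is odd. It is not generic on $\mathrm{SU}(p,q)$ or $\mathrm{Sp}(p,q)$ for any $p,q\geq1$.

\item Let $G=V\rtimes L$, where $L$ satisfies the conditions of Theorem \ref{main1} and $V$ is a nontrivial irreducible module. The lifts to $\f g$ of a generating pair of $\f l$ depend on $2\dim V$ parameters. Those that fail to generate $\f g$ lie in Levi subalgebras and depend on $\dim V$ parameters. So G1 holds. Also $H^1(G,V')=\Hom_L(V,V')$ for irreducible $V'$. Hence controllability is generic if and only if $V$ has no invariant cone. It is generic on $\Hh^n\rtimes\mathrm{Sl}(n,\Hh)$ and on $\C^2\rtimes\mathrm{Sl}(2,\C)$, but not on the Poincar\'e group $\R^{3,1}\rtimes\mathrm{SO}_0(3,1)$.

\item Controllability is generic on $\mathrm{Gl}(n,\C)$, where $\dim\Hom(G,\R)=1$. It is not generic on the universal cover, where this dimension is $2$. So outside the semisimple case the answer does not depend on the Lie algebra alone.
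\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{BJKS} B. Bonnard, V. Jurdjevic, I. Kupka and G. Sallet, Transitivity of families of invariant vector fields on the semidirect products of Lie groups, Trans. Amer. Math. Soc. 271 (1982), 525--535.

\bibitem{EF} J. Edmonds and D. R. Fulkerson, Transversals and matroid partition, J. Res. Nat. Bur. Standards 69B (1965), 147--153.

\bibitem{EGK} R. El Assoudi, J. P. Gauthier and I. Kupka, On subsemigroups of semisimple Lie groups, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 13 (1996), 117--133.

\bibitem{He} S. Helgason, Differential Geometry, Lie Groups, and Symmetric Spaces, Academic Press, 1978.

\bibitem{HHL} J. Hilgert, K. H. Hofmann and J. D. Lawson, Lie Groups, Convex Cones, and Semigroups, Oxford University Press, 1989.

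\bibitem{HS} G. Hochschild and J.-P. Serre, Cohomology of Lie algebras, Ann. of Math. 57 (1953), 591--603.

\bibitem{Ho} B. J. Howard, Matroids and geometric invariant theory of torus actions on flag spaces, J. Algebra 312 (2007), 527--541.

\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semi-simple Lie groups and their homogeneous spaces, Ann. Inst. Fourier 31, no. 4 (1981), 151--179.

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, J. Differential Equations 12 (1972), 313--329.

\bibitem{Kn} A. W. Knapp, Lie Groups Beyond an Introduction, second edition, Birkh\"auser, 2002.

\bibitem{Ku} M. Kuranishi, On everywhere dense imbedding of free groups in Lie groups, Nagoya Math. J. 2 (1951), 63--71.

\bibitem{La} J. D. Lawson, Maximal subsemigroups of Lie groups that are total, Proc. Edinburgh Math. Soc. 30 (1987), 479--501.

\bibitem{Mi} D. Mittenhuber, Controllability of systems on solvable Lie groups: the generic case, J. Dynam. Control Systems 7 (2001), 61--75.

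\bibitem{RSS} B. A. Rodrigues, L. A. B. San Martin and A. J. Santana, Semigroups and controllability of invariant control systems on $\mathrm{Sl}(n,\Hh)$, arXiv:2008.12171.

\bibitem{Sa} Yu. L. Sachkov, Controllability of invariant systems on Lie groups and homogeneous spaces, J. Math. Sci. 100 (2000), 2355--2427.

\bibitem{SSM} A. L. dos Santos and L. A. B. San Martin, Controllability of control systems on complex simple Lie groups and the topology of flag manifolds, J. Dyn. Control Syst. 19 (2013); arXiv:1104.5030.

\bibitem{Vi} E. B. Vinberg, Invariant convex cones and orderings in Lie groups, Funct. Anal. Appl. 14 (1980), 1--10.

\end{thebibliography}

\end{document}
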